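# No Tuning of Prox-NAG-GS Attains Nesterov's Rate: One Hard Function for All Heavy-Ball Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prox-NAG-GS is a semi-implicit proximal method whose parameters are tuned to the problem at hand. Its authors asked whether it admits accelerated rates. We prove that no tuning reaches Nesterov's rate, even without a regularizer. The result covers every heavy-ball iteration with nonnegative, time-varying step sizes and momenta. There are a constant $c>0$, a smooth convex function on $\ell^2$ and a starting point such that every such iteration satisfies $\limsup_k k^{2-c}(f(x_k)-f^\star)=\infty$. For each finite horizon, a finite-dimensional function suffices. The function is fixed before the parameters, so these may be random, adaptive, or optimized with full knowledge of the objective. For condition number $\kappa$, we show that reducing the gap by a constant factor can require $\kappa^{1/2+c}$ iterations, unless the gap first grows by a factor $\kappa^c$. The proof uses the fact that a Gauss-Seidel step preserves area after a rescaling.

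**Keywords.** Composite optimization; semi-implicit methods; heavy-ball method; adaptive parameters; lower bounds

## 1. Introduction

Consider the problem
$$\min_x F(x):=f(x)+r(x),$$
where $f$ is convex and smooth, and $r$ is convex with a computable proximal map. Accelerated methods [2, 3] reduce the gap at the rate $O(1/k^2)$. For condition number $\kappa$, they reduce it by a factor $O\big((1-\kappa^{-1/2})^k\big)$.

Prox-NAG-GS, due to Wiykiynyuy, Ekuri and Leplat [1], comes from a Gauss-Seidel discretization of an accelerated flow [4, 5]. The guarantees in [1] are not accelerated. After tuning on each benchmark, however, the method needs fewer iterations than FISTA. Its authors ask whether a sharper analysis with larger steps could give accelerated rates.

For $r=0$, the method is a heavy-ball iteration with variable parameters. The known lower bounds for such iterations fix the parameters first and then construct a bad function. They do not apply to tuning, where the function comes first. For the same reason, they do not cover line searches, adaptive restarts or random parameters. To answer the question, we need one function that is bad for all parameters at once.

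Our function is an average of random chains of one-sided springs, through which a pulse travels as in Newton's cradle. Area preservation prevents collisions at random times from systematically slowing the pulse, and fluctuations in their elasticity speed it up. Fast convergence therefore forces almost all collisions to be almost perfectly elastic. We show that this takes polynomially more gradient evaluations than an accelerated method can afford.

The results are the following, with $c>0$ an absolute constant.

(i) On one smooth convex function, no heavy-ball iteration with nonnegative parameters has gap $O(k^{-2+c})$ (Theorem 1).

(ii) On the same function, neither of the two sequences of Prox-NAG-GS has gap $O(k^{-2+c})$, whatever the parameters (Theorem 2).

(iii) In the strongly convex case, no rule for choosing nonnegative heavy-ball parameters yields Nesterov's linear guarantee. Every descent method of this form needs $\kappa^{1/2+c}$ iterations in the worst case (Theorem 3).

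Section 2 describes the iterations and the hard objective. Section 3 contains the analysis, and Section 4 lists what remains open.

### 1.1. Related work

**Constant parameters.** Polyak's method [6] is accelerated on quadratics but can cycle on other strongly convex functions [7]. Goujaud, Taylor and Dieuleveut [8] proved that no constant tuning is accelerated on the whole class. Sharp rates for stationary momentum methods appear in [9, 10].

**Variable parameters.** The closest result is due to Ma and Zhang [11]. For each predetermined heavy-ball schedule of length $N$, they construct a function with final gap $\Omega(N^{-(1+\sqrt5)/2}/\log N)$. Their exponent is stronger than ours, but their function depends on the schedule. He and Zhang [12] obtain improved rates from randomized schedules. Among adaptive methods, particular nonlinear conjugate gradient rules have long been known to be suboptimal [13]. We know of no earlier bound that separates all adaptive, or all randomized, heavy-ball rules from Nesterov's rate.

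**Borrowed ideas.** Chains that pass an amplitude from one coordinate to the next occur in schedule-dependent lower bounds [11, 14, 15]. Combining a quadratic test with an overshoot test follows work on anytime gradient descent [16]. The representation of three-term recurrences by loaded strings goes back to Stieltjes and Krein. The amplification mechanism is modeled on Fermi acceleration and on Furstenberg's theorem on random matrix products [17].

## 2. Heavy-ball schedules and Prox-NAG-GS

### 2.1. Problem class

Let $f$ be convex and smooth on a real Hilbert space. A *schedule* is any sequence of pairs $\eta_k,\beta_k\ge0$. It generates
$$x_{k+1}=x_k-\eta_k\nabla f(x_k)+\beta_k(x_k-x_{k-1}),\qquad x_{-1}=x_0. \tag{1}$$
Put $\sigma_{-1}=0$, $\sigma_k=\eta_k+\beta_k\sigma_{k-1}$ and $S_k=\sum_{j<k}\sigma_j$. Thus $S_k$ is the distance traveled under a constant unit gradient. Let $\xi_k=\eta_k/\sigma_k\in[0,1]$, with $\xi_k=1$ if $\sigma_k=0$. Then (1) becomes
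$$x_{k+1}=x_k-\sigma_k\bar g_k,\qquad \bar g_k=(1-\xi_k)\bar g_{k-1}+\xi_k\nabla f(x_k). \tag{2}$$
On $\lambda x^2/2$ we have $x_k=P_k(\lambda)x_0$, where $\deg P_k\le k$, $P_k(0)=1$ and $P_k'(0)=-S_k$. Induction in (2) gives
$$1-\lambda S_k\le P_k(\lambda)\le1\qquad\text{if }\lambda\ge0,\ \lambda S_k\le1. \tag{3}$$

### 2.2. From Prox-NAG-GS to a schedule

The method of [1] starts from $v_0=x_0$ and iterates
$$x_{k+1}=(1-a_k)x_k+a_kv_k,$$
$$v_{k+1}=\operatorname{prox}_{\frac{b_k}{\widehat\mu}r}\Big((1-b_k)v_k+b_kx_{k+1}-\frac{b_k}{\widehat\mu}\nabla f(x_{k+1})\Big).$$
We allow any $\widehat\mu>0$ and any $a_k,b_k\in(0,1)$. For $r=0$, substituting $v_k=x_k+(x_{k+1}-x_k)/a_k$ shows that $(x_{k+1})_{k\ge0}$ follows (1), with
$$\eta_k=\frac{a_{k+1}b_k}{\widehat\mu},\qquad \beta_k=\frac{a_{k+1}(1-a_k)(1-b_k)}{a_k}. \tag{4}$$

### 2.3. The hard objective

Fix a large integer $N$ and put $\omega=1/(2N^2)$. The objective $f_N$ is the direct sum of the following blocks.

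**The quadratic block.** On $L^2([\omega,1],d\lambda/\lambda)$, take $\frac12\int\lambda x(\lambda)^2\,d\lambda/\lambda$, with starting point $x(\lambda)=\lambda^{-1/2}$.

**The chain blocks.** There is one block for each power of two $\lambda\in[N^{-2},1]$. Set
$$X=(\lambda N^2)^{1/72},\qquad n=\lceil 8X^6\rceil,\qquad \delta=NX^{-10}.$$
Draw the following variables independently and uniformly:

- gaps $D_1\in[0,N]$ and $D_2,\dots,D_n\in[0,\delta]$;
- stiffnesses $\lambda_1,\dots,\lambda_n\in[\lambda,2\lambda]$;
- an index $\iota\in\{2,\dots,n\}$.

Set $\lambda_0=\omega$ and replace $\lambda_\iota$ by $\omega$. For $z\in\mathbb R^{n+2}$, define
$$\varphi(z)=\sum_{i=0}^n\frac{\lambda_i}{4}(s_i)_+^2,\qquad s_i=z_i-z_{i+1}.$$
We call the coordinates *particles* and the summands *springs*. The starting point is given by $z_2=0$, $s_0=N$ and $s_i=-D_i$ for $i\ge1$.

The block is the deterministic function $z\mapsto\mathbb E\varphi(z)$ on the $L^2$ space of random vectors. Its gradient acts separately on each realization. Hence (1) runs all realizations with the same schedule.

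These definitions give:

**(P)** The function $f_N$ is convex, $4$-smooth, nonnegative and positively homogeneous of degree two. Moreover, $f_N(x_0)=O(\log N)$ and $\|x_0\|^2=O(N^2\log N)$.

## 3. Lower-bound analysis

Fix $\varepsilon=1/2000$ and let $\Lambda=N^{c_0}$. We write $A\lesssim B$ if $A\le\Lambda^CB$ for large $N$, where $C$ is an absolute constant independent of $c_0$. This absorbs constants and logarithms. We choose $c_0>0$ so small that these factors are dominated by each of the finitely many fixed powers of $N$ used below.

Until the end of Section 3.5, suppose for a contradiction that a schedule with positive entries and length $K\le N$ satisfies
$$S_K\ge N^2/\Lambda,\qquad f_N(x_k)\le\Lambda^2(N/k)^2\quad(1\le k\le K). \tag{5}$$
We first find a long window in which momentum is retained. We then show that collisions in this window are short and almost elastic. Finally, we show that $N$ gradient evaluations cannot produce such collisions.

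### 3.1. Continuous-time form

Set $\ell_0=1$, $\ell_k=\beta_k\ell_{k-1}$, $m_k=\eta_k/\ell_k$ and $t_{k+1}=t_k+\ell_k$. Interpolate $x(t_k)=x_k$ linearly, and extend the last segment indefinitely. Then (1) is exactly
$$x''=-\nabla f(x)\,m,\qquad m:=\sum_{k<K}m_k\delta_{t_k},$$
started at rest. We call the points $t_k$, $k<K$, *atoms*. At an atom, $x'$ means the right derivative.

Put $M(t)=m((-\infty,t])$ and $S(t)=\int_{t_0}^tM$, so that $S(t_k)=S_k$. Let $P(t;\lambda)$ interpolate $P_k(\lambda)$. Inequality (3) extends to all times by shortening a step. The iterates are unchanged if we shift time, or if we multiply all lengths by a constant and divide all masses by it.

### 3.2. Geometric identities

For $\lambda>0$, consider
$$y''+\lambda y\,m=0. \tag{6}$$
Let $G_\lambda(\cdot,t)$ be the solution with value $0$ and slope $1$ at $t$. Let $\psi_\lambda(t)\in(t,\infty]$ be its next zero, and let $-e_\lambda(t)$ be its slope there. An isolated collision starting at $t$ ends at $\psi_\lambda(t)$ and multiplies the relative speed by $e_\lambda(t)$.

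If a solution $y$ has no zero on $[\theta,\tau]$, reduction of order gives
$$G_\lambda(\tau,\theta)=y(\tau)y(\theta)\int_\theta^\tau y^{-2}. \tag{7}$$

**Lemma 1 (Collision identities).** *Write $y=G_\lambda(\cdot,t)$, $\psi=\psi_\lambda(t)$ and $e=e_\lambda(t)$. The time $\psi$ is nondecreasing in $t$ and nonincreasing in $\lambda$. Where it is finite,*
$$\partial_t\psi=e^{-2},\qquad \partial_\lambda\psi=-\frac1{\lambda e^2}\int_t^\psi (y')^2, \tag{8}$$
$$1+e=\lambda\int_t^\psi y\,dm,\qquad \lambda(\psi-t)\,m\big((t,\psi)\big)\ge4. \tag{9}$$
*Moreover, if $\lambda h\,m([t+h,t+2h])\ge3$, then $\psi\le t+3h$.*

*Proof.* Take a planar solution $u$ of (6) with $u\wedge u'=1$. This determinant is conserved, which is the area preservation mentioned above. We have $G_\lambda(\tau,t)=u(t)\wedge u(\tau)$. The angle of $u$ increases at rate $|u|^{-2}$, and $\psi$ is the time at which it has increased by $\pi$. Since $u(t)\wedge u'(\psi)=-e$, we get $u(\psi)=-u(t)/e$. Thus $\partial_t\psi=|u(\psi)|^2/|u(t)|^2=e^{-2}$.

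For $w=\partial_\lambda y$, we have $(w'y-wy')'=-y^2m$. Hence $\partial_\lambda\psi=w(\psi)/e=-e^{-2}\int y^2\,dm$. Integration by parts completes (8), and monotonicity follows.

The first identity in (9) is the total drop in slope. By concavity, this drop is at least $4\max y/(\psi-t)$. It is also at most $\lambda\, m((t,\psi))\max y$, which proves the inequality.

Finally, suppose $y>0$ on $(t,t+3h]$. On the middle third, concavity keeps $y$ within a factor two of its minimum $y_{\min}$ there. The slope drop on that third is less than $(y(t+h)+y(t+2h))/h\le3y_{\min}/h$. This contradicts the assumed mass. ∎

The next lemma lets us ignore secondary collisions.

**Lemma 2 (Comparison).** *Suppose that a spring of a chain has $s_i(\theta)=0$ and $s_i'(\theta)\ge p>0$. Then $s_i(t)\ge p\,G_{\lambda_i}(t,\theta)$ for $\theta\le t\le\psi_{\lambda_i}(\theta)$.*

*Proof.* The neighboring springs can only compress spring $i$, so $\chi:=s_i''+\lambda_i(s_i)_+m$ is a nonnegative measure. As long as $s_i\ge0$,
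$$s_i(t)=s_i'(\theta)G_{\lambda_i}(t,\theta)+\int_{(\theta,t)}G_{\lambda_i}(t,t')\,d\chi(t').$$
The integrand is nonnegative, because $t\le\psi_{\lambda_i}(\theta)\le\psi_{\lambda_i}(t')$. Thus $s_i$ cannot return to zero before $\psi_{\lambda_i}(\theta)$, and the bound follows. ∎

### 3.3. A window with long memory

**Lemma 3 (Window).** *Let $W=N/(100\Lambda)$. After shifting and rescaling time, $[0,10W]\subset[t_0,t_K]$ and*
$$M(0)=10W,\qquad S(10W)\le N^2,\qquad M(9W)\lesssim N. \tag{10}$$
*Moreover,*
$$f_N(x(t))\lesssim1\qquad(W\le t\le10W). \tag{11}$$

*Proof.* Write $P_k=1-\lambda R_k$. The Legendre expansion on $[0,1]$ gives $\|R_k\|_\infty\le k\|R_k\|_2$. Hence $[0,1/(2k^2)]$ carries at most half of $\|R_k\|_2^2$. By (5) for the quadratic block,
$$S_k\le\|R_k\|_\infty\le2k^2\Big(\int_\omega^1(1-P_k)^2\frac{d\lambda}\lambda\Big)^{1/2}\lesssim kN. \tag{12}$$
In particular, $|P(\tau;\cdot)|\le N^3$ on $[0,1]$ for $\tau\le t_K$. By Chebyshev's extremal property, a polynomial of degree at most $N$ bounded by one on $[0,1]$ is at most $T_N(1+2\lambda)\le e^{2N\sqrt\lambda}$ at $-\lambda<0$. Therefore
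$$P(\tau;-\lambda)\le N^3e^{2N\sqrt\lambda}.$$

For $\tau\in(t_0,t_K]$, let $B(\tau)=\max_{t\le\tau}M(t)(\tau-t)$ and $\lambda=1/B(\tau)$. The function $w=P(\cdot\,;-\lambda)$ is increasing and satisfies $w'\le\lambda Mw$. Thus
$$U(t):=w(t)+(\tau-t)w'(t)\le2w(t)\qquad(t\le\tau).$$
The function $U$ starts at $1$ and is constant between atoms. Its jump at $t_k$ is $\lambda m_k(\tau-t_k)w(t_k)\ge\frac12\lambda m_k(\tau-t_k)U(t_k)$. Hence $w(\tau)=U(\tau)\ge e^{\lambda S(\tau)/2}$. Comparing the two bounds gives
$$S(\tau)\le4N\sqrt{B(\tau)}+6B(\tau)\log N.$$

If $B(\tau)\le(10W)^2$, the right side is less than $N^2/\Lambda$. By (5) and continuity, some $\tau$ has $B(\tau)=(10W)^2$. Normalize time so that the maximizing $t$ is $0$ and $\tau=10W$. This gives (10), since $WM(9W)\le S(10W)$.

For $t\ge W$ we have $S(t)\ge10W^2$. By (12), the iterates adjacent to $t$ have indices $\gtrsim N$. Now (11) follows from (5) and convexity. ∎

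By (3) and (10),
$$\tfrac12\le P(t;\omega)\le1\qquad(t\le10W). \tag{13}$$
Let $\theta_1$ be the first time a chain has $s_1=0$. Until then, $s_0=NP(t;\omega)$. Particle 1 has therefore moved at most $N/4$, and in the window its speed is at least $M(t)/(8N)\ge p_*$, where
$$p_*:=W/N\gtrsim1.$$
Since $D_1$ is uniform on $[0,N]$,
$$\theta_1\text{ has density at least }p_*/N\text{ on }[0,10W]. \tag{14}$$

### 3.4. Collisions are short and almost elastic

In this subsection, $\lambda\in[N^{-2+\varepsilon},1]$ is a power of two. In particular, $X\ge N^{\varepsilon/72}$.

**Lemma 4 (Duration).** *There is $g\lesssim(N/\lambda)^{1/3}=NX^{-24}$ such that $\psi_{\lambda'}(t)\le t+g$ for all $t\in[W,5W]$ and $\lambda'\ge\lambda$.*

*Proof.* Suppose $\psi_\lambda(t)\ge t+4h$ with $0<h\le W$. Use the block indexed by $\lambda/2$, in which $\lambda_1\le\lambda$. The solution $G_{\lambda_1}(\cdot,t)$ is concave and positive on $(t,t+4h)$. It therefore varies by at most a factor three on $[t+h,t+3h]$.

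If $\theta_1\in[t+h,t+2h]$, then (7) and Lemma 2 give $s_1(t+3h)\ge p_*h/9$. By (11) and (14),
$$\frac{p_*h}{N}\cdot\frac\lambda8\Big(\frac{p_*h}9\Big)^2\lesssim1.$$
Thus $h\lesssim(N/\lambda)^{1/3}$. This excludes $h=W$ and proves the claim. ∎

We measure the failure of elasticity by
$$\Delta_\lambda(t)=\min\{1,|1-1/e_\lambda(t)|\},\qquad \Gamma_\lambda(t)=\frac1\lambda\int_\lambda^{2\lambda}\Delta_{\lambda'}(t)^2\,d\lambda'.$$
The identity $\partial_t\psi=e^{-2}$ gives the central inequality
$$\Big(\frac{1+e}2\Big)^{-2}\le\frac1e\le1+\frac{\partial_t\psi-1}2-\frac{\Delta^2}2. \tag{15}$$
The term $\partial_t\psi-1$ is the derivative of the collision duration. It nearly vanishes on averaging over a long interval.

**Proposition 1 (Near elasticity).** *We have*
$$\int_{2W}^{4W}\Gamma_\lambda\le W(\lambda N^2)^{-1/72}.$$

*Proof.* Suppose the integral exceeds $W/X$. In the block indexed by $\lambda$, we show that the pulse reaches speed $V=X^4$ too often. Put $H=X^2\delta$. By Lemma 4,
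$$nVg/\delta=o(1),\qquad g+4\delta/p_*\le H/2,\qquad 2H\le W. \tag{16}$$

*Launch.* The average of $\Gamma_\lambda$ over $[\theta,\theta+H/2]$ is at most $1$, and its integral over $\theta\in[W,4W]$ exceeds $W/X$. It is therefore at least $1/(6X)$ on a set of measure at least $W/(2X)$. By (14), with probability $\gtrsim1/X$,
$$\theta_1\in[W,4W],\qquad\int_{\theta_1}^{\theta_1+H/2}\Gamma_\lambda\ge\frac H{12X}. \tag{17}$$
Condition on such a value of $\theta_1$. For now, do not replace $\lambda_\iota$ by $\omega$.

*One collision.* Let $p_i(t)$ be the speed of particle $i$ when springs $i,i+1,\dots$ are deleted. It is nonnegative and nondecreasing. It is determined by $\mathcal F_{i-1}$, where $\mathcal F_i$ is generated by $(D_j,\lambda_j)_{j\le i}$. Let $\theta_i$ be the time at which this particle has moved by $D_i$. Deleting the springs has no effect before $\theta_i$, and particle $i+1$ is at rest until then.

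If $\theta_i\in[W,5W]$, Lemma 2 and (9) give
$$p_{i+1}(t)\ge q_{i+1}:=p_i(\theta_i)\,\frac{1+e_{\lambda_i}(\theta_i)}2\qquad(t\ge\theta_i+g). \tag{18}$$

For $i\ge2$, let $J_i$ be the interval of times $t\in[\theta_{i-1}+g,\theta_1+H]$ with $p_i(t)<V$ and $\int_{t_0}^tp_i\le\delta$. Given $\mathcal F_{i-1}$, the time $\theta_i$ has density $p_i/\delta$ on $J_i$ and is independent of $\lambda_i$. Define
$$E_i=\{\theta_j\in J_j\text{ for }2\le j\le i\},\qquad A_i=\frac1{2\delta}\int_{J_i}p_i\Gamma_\lambda.$$
Since $p_i$ is nondecreasing and $0\le\psi-t\le g$, integration by parts gives $\int_{J_i}p_i(\partial_t\psi-1)\le Vg$. On $E_{i-1}$, inequalities (15) and (18) therefore yield
$$\mathbb E\big[q_{i+1}^{-2}\mathbf 1_{E_i}\mid\mathcal F_{i-1}\big]\le q_i^{-2}\big(1+Vg/\delta-A_i\big).$$

*Many collisions.* It follows that
$$Z_i=\mathbf 1_{E_i}\,q_{i+1}^{-2}\exp\sum_{j=2}^i(A_j-Vg/\delta)$$
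is a nonnegative supermartingale, with $Z_1\le4/p_*^2$. By the maximal inequality, with probability at least $1/2$ it never exceeds $8/p_*^2$. In that case, (16) gives
$$q_{i+1}\ge\frac{p_*}4\exp\Big(\frac12\sum_{j=2}^iA_j\Big)\qquad\text{whenever }E_i\text{ holds}. \tag{19}$$
By (16) and the law of large numbers, with probability $1-o(1)$ we also have
$$\min_{2\le j\le n}D_j>Vg,\qquad\sum_{j=2}^nD_j>VH. \tag{20}$$

Assume (19) and (20). The event $E_n$ fails, since it implies $\sum_{j\ge2} D_j\le V(\theta_n-\theta_1)\le VH$. Let $i$ be the first index for which $E_i$ fails. By (16), (18) and (19),
$$\theta_i\le\theta_{i-1}+H/2\le5W.$$

We claim that $p_i(\theta_i)\ge V$. Otherwise (20) gives $\theta_i>\theta_{i-1}+g$. Then $\theta_i\notin J_i$ forces $\theta_i>\theta_1+H$, and hence $\theta_{i-1}>\theta_1+H/2$. The intervals $J_2,\dots,J_{i-1}$ therefore cover $[\theta_1,\theta_1+H/2]$, except for a set of length at most $ng$. By (17)–(19),
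$$\sum_{j=2}^{i-1}A_j\ge\frac{p_*}{8\delta}\Big(\frac H{12X}-ng\Big)\gtrsim X.$$
Now (19) gives $p_i(\theta_i)\ge q_i>V$. This contradiction proves the claim.

*Effect on the objective.* With conditional probability at least $1/n$, the independent index $\iota$ equals $i$. Replacing $\lambda_i$ by $\omega$ changes neither $\theta_i$ nor $p_i$. Lemma 2, (7) and (13) then give $s_i(6W)\ge VW/4$. Therefore
$$f_N(x(6W))\gtrsim\frac1X\cdot\frac1n\cdot\omega V^2W^2\gtrsim X,$$
contradicting (11). ∎

### 3.5. Why collisions cannot be almost elastic

Each atom creates a corner in the graph of $e_\lambda$. An atom at the end of the collision could cancel this corner, but not for most values of $\lambda$.

**Lemma 5 (Effect of one atom).** *Let $Q$ be sufficiently large. Let $I$ be an interval whose length, mass and number of atoms are at most $Q$. Suppose that $m_k\ge Q^{-2}$ and $[t_k-1,\psi_1(t_k+1)+1]\subset I$. Then $\int_I\Gamma_1\ge Q^{-50}$.*

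*Proof.* Let $\lambda\in[1,2]$ and $|t-t_k|\le1$. On $[t,\psi_\lambda(t)]$, concavity gives $G_\lambda(\cdot,t)\le Q\min\{1,e_\lambda(t)\}$. By (9),
$$1/(2Q^2)\le e_\lambda(t)\le2Q^2. \tag{21}$$
The slope of $G_\lambda(\cdot,t_k)$ is at least $1/2$ for a time $1/(4Q)$. Thus (8) gives $\partial_\lambda\psi_\lambda(t_k)\le-Q^{-6}$. The set of $\lambda$ for which $\psi_\lambda(t_k)$ is within $Q^{-8}$ of an atom consequently has measure at most $2/Q\le1/2$.

Fix $\lambda$ outside this set, and put $h=Q^{-13}$. By (8) and (21), $\psi_\lambda(t)$ meets no atom for $|t-t_k|\le h$. In the formula $e_\lambda(t)=-u(t)\wedge u'(\psi_\lambda(t))$ from Lemma 1, the second factor is therefore constant. Hence $e_\lambda$ itself solves (6) on this interval. It is concave, and its slope drops at $t_k$ by $\lambda m_ke_\lambda(t_k)\ge Q^{-5}$.

It follows that $s\mapsto e_\lambda(t_k-s)+e_\lambda(t_k+s)$ decreases at rate at least $Q^{-5}$ on $(0,h)$. For each $s\in(0,h/2)$, one of the four points $t_k\pm s$, $t_k\pm(s+h/2)$ thus has $|e_\lambda-1|\ge Q^{-18}/8$. At that point, $\Delta_\lambda\ge Q^{-18}/16$. Integration over $s$ and $\lambda$ gives $\int_I\Gamma_1\ge Q^{-49}/1024$. ∎

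It remains to find such an interval. We use Proposition 1 to carry a lower bound on the mass from large scales down to small ones.

**Proposition 2.** *For large $N$, no schedule with positive entries satisfies (5).*

*Proof.* On $[2W,4W]$, define the measure
$$\nu=m+\sum_{k<K}\delta_{t_k}+\sum_\lambda(\lambda N^2)^{1/72}\,\Gamma_\lambda(t)\,dt,$$
where $\lambda$ ranges over the powers of two in $[N^{-2+\varepsilon},1]$. By (10) and Proposition 1, its total mass is $\lesssim N$. Put
$$Y=\lceil N^{\varepsilon/400}\rceil,\qquad r_j=N^{1-\varepsilon/4}Y^{-j},\qquad w_j=48^{-j}N^{-\varepsilon/2}.$$
Let $\lambda^{(j)}$ be the smallest power of two that is at least $48/(w_jr_{j+1}^2)$. These numbers increase, and $N^{-2+\varepsilon}\le\lambda^{(0)}\le1/2$. Let $j_*$ be the last index with $\lambda^{(j_*)}\le1/2$. Then $j_*$ is bounded by an absolute constant, and
$$r_{j_*+1}\ge1,\qquad r_{j_*}\le Y^2\sqrt{96/w_{j_*+1}}\le N^{\varepsilon/2}.$$

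For $j\le j_*$, we construct intervals $I_j=[\tau_j-r_j,\tau_j+r_j)\subset[2W,4W]$ with
$$\nu(I_j)\lesssim r_j,\qquad m\big((\tau_j,\tau_j+r_j)\big)\ge w_jr_j. \tag{22}$$

*First interval.* Choose $I_0$ by averaging, so that the first bound holds. Apply Lemma 4 with the smallest power of two $\lambda\ge N^{-2+\varepsilon}$. It gives $\psi_\lambda(\tau_0)\le\tau_0+r_0$. By (9), the mass in (22) is at least $4/(\lambda r_0)\ge w_0r_0$.

*Induction.* Write $r'=r_{j+1}$. Divide $(\tau_j,\tau_j+r_j)$ into pieces of length $r'/4$. One piece has mass at least $w_jr'/4$. By the last part of Lemma 1, there is $t^*\in I_j$ with $t^*\ge\tau_j-r'/4$ and
$$\psi_{\lambda'}(t^*)\le t^*+3r'/4\qquad\text{for all }\lambda'\ge\lambda^{(j)}.$$
By (22), $\int_{I_j}\Gamma_{\lambda^{(j)}}\lesssim r_jN^{-\varepsilon/72}$. Hence some $\lambda'\in[\lambda^{(j)},2\lambda^{(j)}]$ satisfies $\int_{I_j}\Delta_{\lambda'}^2\le r_j/Y^3$. Since $1-\partial_t\psi\le2\Delta$, the Cauchy–Schwarz inequality gives
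$$\psi_{\lambda'}(t)-t\le\frac{3r'}4+2\int_{I_j}\Delta_{\lambda'}\le r'\qquad(\tau_j-r_j\le t\le\tau_j-r'). \tag{23}$$
For these $t$, inequality (9) yields $m((t,t+r'))\ge4/(\lambda'r')\ge w_{j+1}r'$.

The left half of $I_j$ contains at least $Y/3$ disjoint half-open intervals of length $2r'$. Let $I_{j+1}$ be one with the smallest $\nu$-measure. The ratio $\nu(I_j)/r_j$ grows by at most a factor three, so (22) persists.

*Last interval.* Take $j=j_*$ and $Q=N^\varepsilon$. By (22), the length, mass and number of atoms of $I_j$ are at most $Q$, and
$$\int_{I_j}\Gamma_1\le QN^{-1/36}.$$
Inequality (23) holds with some $\lambda'\le1$. Applied at $t=\tau_j-r_j/2$, together with (9), it gives $m((t,t+r'))\ge1/Q$. Some atom in this interval thus has mass at least $Q^{-2}$. Since $r_j=Yr'$ and $r'\ge1$, (23) also gives the inclusion required in Lemma 5.

We conclude that $Q^{-50}\le QN^{-1/36}$. This is false, because $51\varepsilon<1/36$. ∎

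### 3.6. Convex case

We now drop assumption (5), allow zero parameters, and pass to finite dimension.

**Proposition 3 (Progress forces a large gap).** *For large $N$, every schedule with $K\le N$ and $S_K\ge N^2/\Lambda$ satisfies*
$$\max_{1\le k\le K}(k/N)^2f_N(x_k)\ge\Lambda^2/8.$$
*The same holds for a finite-dimensional function and starting point that satisfy (P) and do not depend on the schedule.*

*Proof.* First suppose $S_K=N^2/\Lambda$. The parameters $(\sigma_k,\xi_k)$ in (2) then range over a compact set. Those arising from positive schedules are dense in it. By Proposition 2 and continuity, the maximum is at least $\Lambda^2$ on the whole set.

Each block is an integral over a compact set. Along (2), its integrand is jointly continuous in the integration variable and the parameters. We may therefore replace the measures by finitely supported ones, with uniformly small error for all $K\le N$ and all parameters. The resulting function is finite-dimensional, satisfies (P), and has maximum at least $\Lambda^2/2$.

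For a general schedule, stop when $S_k$ first reaches $N^2/\Lambda$, and shorten the last step to obtain equality. The new point lies between two original iterates. By convexity, passing to one of them loses at most a factor four. If one of them is $x_0$, it is excluded by (P). ∎

Set $c=c_0/5$.

**Theorem 1 (One function for all schedules).**

*(a) For every sufficiently large $N$, there are a convex $1$-smooth function $f$ on some $\mathbb R^d$ and a point $x_0$ within distance one of a minimizer such that every schedule satisfies*
$$\max_{1\le k\le N}k^2\big(f(x_k)-f^\star\big)\ge N^{2c}.$$

*(b) There are a convex $1$-smooth function $f$ on $\ell^2$, attaining its minimum, and a point $x_0$ such that every schedule satisfies*
$$\limsup_{k\to\infty}k^{2-c}\big(f(x_k)-f^\star\big)=\infty.$$

*Proof.* Add to the function of Proposition 3 a coordinate $\zeta$, started at $N$, with objective $\Lambda\zeta^2/(4N^2)$. If $S_N<N^2/\Lambda$, then (3) gives $\zeta_N\ge N/2$. Otherwise Proposition 3 applies. In both cases, the enlarged function $\widehat f_N$ satisfies
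$$\max_{1\le k\le N}(k/N)^2\widehat f_N(x_k)\ge\Lambda/16. \tag{24}$$
Divide the function by four and scale the starting point to unit norm. The class of schedules is unchanged. By (P), we obtain a lower bound of order $\Lambda/\log N$, which proves (a).

For (b), use these normalized functions without discretizing the measures. Take their direct sum over $N=2^j$, $j\ge j_0$, and scale the $j$th starting point by $1/j$. The space is separable, the starting point has finite norm, and the origin is a minimizer. By homogeneity, every schedule satisfies
$$\sup_k k^{2-c}f(x_k)\ge2^{jc}/j^2\qquad\text{for all }j\ge j_0.$$
This proves (b). ∎

By (4), this applies to the $x$-sequence of Prox-NAG-GS. The theory in [1] is stated for the $v$-sequence, so we treat that one as well.

**Theorem 2 (Prox-NAG-GS).** *Take $r=0$, with $f$ and $x_0$ as in Theorem 1(b). For every choice of parameters in Prox-NAG-GS, neither $F(x_k)-F^\star$ nor $F(v_k)-F^\star$ is $O(k^{-2+c})$.*

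*Proof.* It suffices to prove (24) with $v_k$ in place of $x_k$. Suppose it fails. Set $a_N=1$, so that $x_{N+1}=v_N$. Then (4) is a positive schedule of length $N$, and the coordinate $\zeta$ shows that $S_N\ge N^2/\Lambda$.

The proof of (12) applies to the polynomials representing $v_k$. Since $x_{k+1}$ is a convex combination of $v_0,\dots,v_k$, (12) also holds for the schedule. Thus (10), (13) and (14) remain valid.

Choose $k$ with $W\in[t_{k-1},t_k)$. By (12), $k\gtrsim N$. The point $v_k$ is obtained by extending the current segment to time $t_{k-1}+\rho_k$, where $\rho_j=\ell_{j-1}/a_j$. By (4), $\rho_{j+1}\le\rho_j-\ell_{j-1}$, and $\rho_N=\ell_{N-1}$. Hence this time is at least $t_N\ge10W$.

Consider the chain block with $\lambda=1$. With probability $p_*W/N\gtrsim1$, no contact has occurred by time $W$ and $-p_*W<s_1(W)<0$. On this event, $s_1\ge8p_*W$ at the point $v_k$. Thus $\widehat f_N(v_k)\gtrsim N^2$, whereas our assumption gives $\widehat f_N(v_k)\lesssim1$. ∎

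**Remark 1 (Adaptive rules).** Every run of a deterministic or randomized rule with nonnegative parameters produces a schedule. Theorem 1 therefore covers momentum restarts and gradient descent with any nonnegative step-size rule. It also covers nonlinear conjugate gradient methods with nonnegative conjugacy coefficients and positive steps. The work spent choosing the parameters is unrestricted. Nesterov's method escapes the bound because it is not of the form (1).

### 3.7. Strongly convex case

**Theorem 3 (No accelerated linear guarantee).** *For every sufficiently large $\kappa$, there are a smooth strongly convex function $f$ on some $\mathbb R^d$, with condition number at most $\kappa$, and a nonoptimal point $x_0$ with the following property. If a schedule achieves*
$$f(x_K)-f^\star\le\tfrac18\big(f(x_0)-f^\star\big)\qquad\text{for some }K\le\kappa^{1/2+c},$$
*then $f(x_k)-f^\star\ge\kappa^c\big(f(x_0)-f^\star\big)$ for some $k\le K$.*

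*Proof.* Let $N$ be the largest integer with $9N^{2-c_0}\le\kappa$. Then $N\ge\kappa^{1/2+c}$ for large $\kappa$. Put $\mu=\Lambda/(2N^2)$ and
$$f=f_N+\tfrac\mu2\|\cdot\|^2,$$
using the finite-dimensional version of $f_N$. Include one extra coordinate on which $f_N$ does not depend, and start it so that it contributes half of $f(x_0)$. The condition number is at most $1+4/\mu\le\kappa$. By (P), $f^\star=0$ and $f(x_0)=O(\Lambda\log N)$.

Write $u_k=P_k(\mu)$. The extra coordinate shows that $|u_K|\le1/2$. Stop at the first $K'$ with $u_{K'}\le1/2$, and shorten the last step so that $u_{K'}=1/2$. Since $\nabla f_N$ is positively homogeneous, the points $\widetilde x_k=x_k/u_k$ follow (1) on $f_N$ with
$$\widetilde\eta_k=\eta_k\frac{u_k}{u_{k+1}},\qquad\widetilde\beta_k=\beta_k\frac{u_{k-1}}{u_{k+1}}.$$
The recurrence for $u_k$ also gives
$$\frac1{u_{k+1}}-\frac1{u_k}=\widetilde\eta_k\frac\mu{u_k}+\widetilde\beta_k\Big(\frac1{u_k}-\frac1{u_{k-1}}\Big).$$
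As $u_k\ge1/2$, summation yields $1\le2\mu\widetilde S_{K'}$, that is, $\widetilde S_{K'}\ge N^2/\Lambda$.

By Proposition 3, some $k\le K'$ has $f(x_k)\ge u_k^2f_N(\widetilde x_k)\ge\Lambda^2/32$. If this is the shortened step, convexity gives the same bound at an original iterate. The ratio to $f(x_0)$ is at least a constant times $\Lambda/\log N$, which exceeds $\kappa^c$. ∎

**Remark 2 (Consequences).** Let $A,B>0$ be constants. No rule, and in particular no tuning of Prox-NAG-GS, can guarantee
$$f(x_k)-f^\star\le A(1-B/\sqrt\kappa)^k\big(f(x_0)-f^\star\big)\qquad\text{for all }k.$$
A descent method never increases the gap, so it needs more than $\kappa^{1/2+c}$ iterations on this function.

## 4. Conclusion

No choice of parameters gives Prox-NAG-GS the worst-case guarantee of Nesterov's method. The obstruction is already present for $r=0$. It applies to all heavy-ball iterations with nonnegative parameters, including parameters chosen after the objective is known.

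The result has three limitations. The constant $c$ is very small, and we have not determined the optimal exponent. The bounds concern the whole sequence of iterates, so they do not exclude a good final iterate reached after large excursions. Finally, the proof uses nonnegative parameters and objectives with discontinuous Hessians. It therefore does not conflict with the fast convergence reported in [1] on regularized least-squares problems.
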